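# Conformism Can Lock Transitive Voters into Condorcet Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether conformism can sustain an intransitive majority when private rankings are uniformly random and every vote is transitive. We work in the mean field model of Raffaelli and Marsili, with $S$ alternatives and conformism strength $\epsilon$. For $S\ge4$ and $12/17<\epsilon<24/29$, an infinite population has a strict Nash equilibrium with a Condorcet cycle, each link of which receives $17/24$ of the votes. No strict equilibrium has a cycle for $S=3$. We then show that every tournament on $k$ alternatives can be sustained, provided $\epsilon$ exceeds $1/2$ by a small enough amount, depending on $k$, and enough other alternatives are on the ballot. Sufficiently small margins can be prescribed to any given accuracy in the same way. With enough alternatives, these states exist at any fixed temperature, as local minima of the free energy whose lifetime is exponential in the number of voters. For $\epsilon\le1/2$, sincere voting is the only strict equilibrium.

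## I. Introduction

A group that compares alternatives two at a time, by majority, may contradict itself even if none of its members does [1]. McGarvey showed that there is no limit to this: every tournament, i.e. every assignment of a winner to each pair, is the majority relation of some population [2]. Debord extended the result to prescribed margins [3]. Both constructions choose the voters' preferences. If the preferences of $N$ voters are instead uniformly random, cycles still occur [4], but only as fluctuations, with relative margins of order $N^{-1/2}$.

Social interaction has been proposed as a remedy. Raffaelli and Marsili [5] considered agents who balance a random private ranking against the wish to agree with the majority. They found two kinds of Nash equilibria, sincere and unanimous, and stated that there are no others. At positive temperature they identified the ordered phase with a transitive majority. Koehler and Mossel [6] studied the model rigorously without the private rankings. For three alternatives they proved that cycles are exponentially unlikely below the critical temperature. Simulations of a related model also show that interaction favors transitivity [7]. The game itself is a discrete preference game in the sense of Ref. [8], where such games are studied for their efficiency. Other forms of influence on rankings are considered in Ref. [9].

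Here we ask the opposite question, which seems not to have been raised. Can conformism give a cycle margins that survive as $N\to\infty$, when the private rankings favor nothing and each vote is transitive? If so, which majorities can it sustain?

We first answer yes with an example on four alternatives (Theorem 1). In particular, the list of equilibria in Ref. [5] is incomplete. We then prove a McGarvey theorem for equilibria (Theorem 2). The distribution of preferences is now fixed and uniform, and every vote must be a best response. Even so, any tournament on $k$ alternatives occurs, if conformism is just above its threshold and there are enough additional alternatives. These states withstand thermal noise. At zero temperature the cyclic states are never ground states, so a search for the global minimum of the free energy does not reveal them.

## II. Equilibria of conformist voters

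A ranking of $S$ alternatives is an antisymmetric matrix $v$, with $v^{ab}=1$ if $a$ is above $b$. Let $\mathcal R$ be the set of the $S!$ rankings, and write $x\cdot y=\sum_{a<b}x^{ab}y^{ab}$ and $|x|^2=x\cdot x$. Agent $i$ has a private ranking $\Delta_i$, her *type*, drawn independently and uniformly from $\mathcal R$. She casts a vote $v_i\in\mathcal R$ and receives the utility [5]

$$U_i=(1-\epsilon)\,\Delta_i\cdot v_i+\epsilon\, m\cdot v_i,\qquad m=\frac1N\sum_j v_j .$$

We take $0<\epsilon<1$ and set $\lambda=\epsilon/(1-\epsilon)$. The entries of $m$ are the *margins*. A Condorcet cycle is a cycle of strictly positive margins. Averages over a uniform type are written $\langle\cdot\rangle$.

A *strict equilibrium* is a map $\sigma:\mathcal R\to\mathcal R$ such that, with $m=\langle\sigma(\Delta)\rangle$, each $\sigma(\Delta)$ is the unique maximizer over $\mathcal R$ of

$$(\Delta+\lambda m)\cdot v. \tag{1}$$

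In a finite population $v_i\cdot v_i$ is constant, so agent $i$ responds to $m-v_i/N$. Unique maximizers persist under small changes of $m$. By the law of large numbers, $v_i=\sigma(\Delta_i)$ is therefore a strict Nash equilibrium with probability tending to one as $N\to\infty$.

### A. Sincere and tiered states

If $\epsilon\le1/2$, then $\lambda|m^{ab}|\le1$ and $v=\Delta$ maximizes every term of Eq. (1). The only strict equilibrium is the sincere one, with $m=0$.

If $\epsilon>1/2$, strict equilibria on disjoint sets of alternatives can be *stacked*, with one set unanimously above the other. Indeed $\lambda>1$ makes a unanimous margin outweigh any private preference. Stacking sincere states gives *tiered* states. In these, everyone agrees on an ordered partition of the alternatives and is sincere inside each tier.

For fixed $S$ and $\epsilon$ just above $1/2$, these are the only strict equilibria. To see this, let $0<\binom S2(\lambda-1)<2/S!$. A pair that is not unanimous has $|m^{ab}|\le1-2/S!$. A vote that reverses $\Delta$ on such a pair gains at most $2[\binom S2(\lambda-1)-2/S!]<0$ over the sincere vote. So all such pairs are voted sincerely. If $a$ beat $c$ unanimously while neither $ab$ nor $bc$ were unanimous, a type with $c\succ b\succ a$ would have to cast a cyclic vote. Hence the unanimity relation is an ordered partition.

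### B. Three and four alternatives

**Theorem 1.** *For $S=3$ no strict equilibrium has a Condorcet cycle. For $S\ge4$ and $12/17<\epsilon<24/29$, there is a strict equilibrium with $m^{AB}=m^{BC}=m^{CD}=m^{DA}=5/12$.*

*Proof.* Let $S=3$ and suppose $m^{AB},m^{BC},m^{CA}>0$. These margins are multiples of $1/3$, and every ranking has $v^{AB}+v^{BC}+v^{CA}=\pm1$. So all three equal $1/3$, and every vote is $ABC$, $BCA$ or $CAB$. These votes have the same value of $m\cdot v$. The type $ACB$ is then indifferent between $ABC$ and $CAB$ and prefers both to $BCA$. This contradicts strictness.

For the second claim, stacking reduces the problem to $S=4$. Give the four links the margin $5/12$, and put $m^{AC}=m^{BD}=0$. Maximizing Eq. (1) means minimizing the cost

$$d(\Delta,v)+h\,\nu(v),\qquad h=5\lambda/12 .$$

Here $d$ counts the pairs on which two rankings differ, and $\nu$ counts the links that $v$ violates. The stated range of $\epsilon$ is exactly $1<h<2$.

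Only the four rotations of $ABCD$ have $\nu=1$. Any vote other than these and $\Delta$ itself costs at least $1+2h$. By the symmetry $A\to B\to C\to D\to A$, it suffices to treat the types that rank $A$ first.

| $\Delta$ | $\nu(\Delta)$ | $d$ to $ABCD,\ BCDA,\ CDAB,\ DABC$ | best vote | cost |
|---|---|---|---|---|
| $ABCD$ | 1 | 0, 3, 4, 3 | $ABCD$ | $h$ |
| $ABDC$ | 2 | 1, 4, 5, 2 | $ABCD$ | $1+h$ |
| $ACBD$ | 2 | 1, 4, 3, 4 | $ABCD$ | $1+h$ |
| $ADBC$ | 2 | 2, 5, 4, 1 | $DABC$ | $1+h$ |
| $ACDB$ | 2 | 2, 5, 2, 3 | $ACDB$ | $2h$ |
| $ADCB$ | 3 | 3, 6, 3, 2 | $DABC$ | $2+h$ |

Each best vote is unique for $1<h<2$. The votes violate $7/6$ links on average, so by symmetry each link is opposed by a fraction $7/24$ of them. Its margin is $5/12$, as assumed. Rotation by two steps gives $m^{AC}=m^{BD}=0$. ∎

## III. Statistical mechanics of trapped majorities

### A. Constrained case

Following Ref. [5], at each step a random agent redraws her vote from $\mathcal R$ with probability proportional to $e^{\beta U_i}$. This dynamics is reversible for the Gibbs weight $e^{-\beta H}$, where

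$$H=-(1-\epsilon)\sum_i\Delta_i\cdot v_i-\frac{\epsilon N}{2}|m|^2 .$$

The free energy, defined for every antisymmetric matrix $m$, is

$$f(m)=\frac\epsilon2|m|^2-\frac1\beta\Big\langle\ln\sum_{v\in\mathcal R}e^{\beta(1-\epsilon)(\Delta+\lambda m)\cdot v}\Big\rangle .$$

Let $p(v|\Delta,m)$ be the distribution proportional to the summand. The *response* to $m$ is

$$B(m)=\Big\langle\sum_v p(v|\Delta,m)\,v\Big\rangle .$$

For $\beta=\infty$ we take the limit of $f$ and let $p$ be any distribution on the maximizers of Eq. (1). Then $B(m)$ may have several values.

A *trap* is a product $\Omega$ of compact intervals, one for each pair, such that every response to every $m\in\Omega$ lies in the interior of $\Omega$.

**Lemma 1.** *A trap $\Omega$ contains in its interior a local minimum $m^*$ of $f$, with $B(m^*)=m^*$.*

*(a) If $\beta=\infty$, then $m^*$ is the majority matrix of a strict equilibrium.*

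*(b) If $\beta<\infty$, there is $c>0$ such that the following holds, with probability tending to one over the types as $N\to\infty$. Started from the Gibbs measure conditioned on $m\in\Omega$, the dynamics keeps $m$ in $\Omega$ for $e^{cN}$ steps with probability at least $1-e^{-cN}$.*

*Proof.* The function $\frac\epsilon2|m|^2-f(m)$ is convex, with subgradient $\epsilon B(m)$. This gives the usual descent inequality for a difference of convex functions [10],

$$f(B(m))\le f(m)-\frac\epsilon2|B(m)-m|^2. \tag{2}$$

So every minimizer $m^*$ of $f$ on $\Omega$ equals each of its responses, and is therefore interior. At $\beta=\infty$, a type with two best votes would produce two different responses. This proves (a).

For (b) we use the standard bottleneck argument [11]. Let $f_N$ be $f$ with the empirical distribution of types. It converges to $f$ uniformly on $\Omega$. For any matrix $x$,

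$$e^{-\beta H}=e^{-N\beta f_N(x)}\,e^{N\beta\epsilon|m-x|^2/2}\prod_i p(v_i|\Delta_i,x).$$

Taking $x=m$, the profiles with a given majority $m$ have total weight at most $e^{-N\beta f_N(m)}$. Taking $x=m^*$ and using the law of large numbers, the profiles with $m\in\Omega$ have weight at least $\frac12e^{-N\beta f_N(m^*)}$.

Now $\min_{\partial\Omega}f>f(m^*)$, and $m$ takes polynomially many values. So, conditionally on $m\in\Omega$, the probability that some entry is within $2/N$ of an end of its interval is at most $e^{-2cN}$, for some $c>0$. The dynamics can exit only from such profiles. With exits suppressed, it preserves the conditioned measure. A union bound over the steps completes the proof. ∎

A small box around a strict equilibrium is a trap for all large $\beta$. Hence the cycle of Theorem 1 survives at low temperature.

### B. Unconstrained case

If votes need not be transitive, the pairs decouple. For $\epsilon>1/2$ any tournament can then be adopted unanimously, but a cyclic majority of this kind merely reflects cyclic votes.

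This case also locates the ground states of the constrained model. Dropping the constraint at $\beta=\infty$ gives

$$f(m)\ge\sum_{a<b}\Big[\frac\epsilon2(m^{ab})^2-\max\big(1-\epsilon,\ \epsilon|m^{ab}|\big)\Big].$$

Each term can be minimal only at $m^{ab}\in\{0,\pm1\}$. The minimum of the right side is attained by $f$ in the sincere state if $\epsilon\le2/3$, and in the unanimous states if $\epsilon\ge2/3$. So a global minimum of $f$ has entries in $\{0,\pm1\}$. By Eq. (2) it is an average of rankings, so it has no cycle.

## IV. Prescribed majorities with many alternatives

**Theorem 2.** *Let $k\ge2$ and $\kappa=1/(200k)$. Let $M$ be an antisymmetric $k\times k$ matrix with $|M^{ab}|\le\kappa^k/4$, and let $\zeta>0$. There is $\epsilon_0>1/2$ with the following property. For each $\epsilon\in(1/2,\epsilon_0)$ and all sufficiently large $S$, there is a box $\Omega$ that is a trap for every $\beta\in[S^{-1/4},\infty]$ and on which*

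$$|m^{ab}-M^{ab}|\le\zeta\qquad(1\le a,b\le k).$$

To realize a tournament, take $M^{ab}=\pm\kappa^k/4$ and $\zeta=\kappa^k/8$, and apply Lemma 1. By Sec. II A, a cyclic tournament needs $\epsilon>1/2$ at $\beta=\infty$, and the required $S$ must diverge as $\epsilon\downarrow1/2$.

We call the first $k$ alternatives *probes* and arrange the others in large tiers. A probe can straddle several tiers: each agent places it in a tier that depends on how much she privately likes it. Its position then behaves like the roll of a die, and dice can be intransitive [12]. The difficulty is that all the dice must be stable best responses to the same tiers.

### A. One probe on a ladder

A *ladder* is a sequence of tiers $1,\dots,K$, from bottom to top, with weights $w_j>0$. The weights will be the relative sizes of the tiers. We generate a type by giving each alternative an independent score, uniform in $(0,1)$. An alternative with score $u$, placed sincerely within tier $j$, has position

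$$Y_j(u)=w_1+\dots+w_{j-1}+w_ju .$$

A *die* consists of a window $I=\{p,\dots,q\}$, with $p<q$, and thresholds

$$0=t_{p-1}<t_p\le\dots\le t_{q-1}<t_q=1 .$$

Its position is $X_t(u)=Y_j(u)$ for $t_{j-1}<u\le t_j$. Put $\delta_j=t_j-t_{j-1}$. A tier $j\in I$ is *used* if $\delta_j>0$, and *skipped* otherwise. The margin of the die over a member of tier $j$ is

$$G_j(t)=(1-t_j)-t_{j-1}+\int_{t_{j-1}}^{t_j}(2u-1)\,du=(1-t_j)^2-t_{j-1}^2 .$$

We use $X_t$ and $G_j(t)$ for any nondecreasing thresholds. For a die, $|G_j|<1$ on $I$, and

$$1+G_j=2(1-t_{j-1})L_j,\qquad 1-G_j=2t_jR_j, \tag{3}$$

where

$$L_j=1-\delta_j+\frac{\delta_j^2}{2(1-t_{j-1})},\qquad R_j=1-\delta_j+\frac{\delta_j^2}{2t_j}.$$

We call the die *balanced* if there are *levels* $W_{p-1},\dots,W_q$ such that

$$\begin{aligned}&W_{j-1}=w_jL_j,\quad W_j=w_jR_j&&\text{if $j$ is used},\\ &W_{j-1}=W_j>w_j&&\text{if $j$ is skipped}.\end{aligned}\tag{4}$$

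We now show that a balanced die is a stable best response to its own margins at $\lambda=1$. Let $g_j$ stand for $\lambda$ times the probe's margin over tier $j$. For a probe of score $u$, define the gain from position $Y_j(y)$ as

$$\Phi_u(Y_j(y))=\sum_{i<j}w_i(2u-1+g_i)+w_j\int_0^y[\operatorname{sgn}(u-z)+g_j]\,dz. \tag{5}$$

Suppose $|g_j|<1$ on $I$. The best position within a tier $j\in I$ is then $y=u$, with gain

$$V_j(u)=\sum_{i<j}w_i(2u-1+g_i)+w_ju(1+g_j).$$

These are affine functions of $u$, with slopes strictly increasing in $j$. So the best tier in $I$ is unique for all but finitely many $u$, and it is nondecreasing in $u$. Let $\tau_j(g)$ be the measure of the set of $u\in(0,1)$ for which it is at most $j$. The thresholds $\tau(g)$ depend only on the restriction of $g$ to $I$, and they do so continuously.

Let $t^s$ be obtained from $t$ by adding $s$ to each of $t_p,\dots,t_{q-1}$.

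**Lemma 2.** *If $t$ is balanced, then for all small $s>0$ and all $p\le j<q$,*

$$\tau_j(G(t^{s}))<t_j^{s},\qquad \tau_j(G(t^{-s}))>t_j^{-s}.$$

*Proof.* Take $g=G(t^s)$, with $s$ small and of either sign. Let $i<i'$ be consecutive used tiers, and put $\theta=t_i^s$. Each skipped tier between them has $g_l=1-2\theta$. By Eq. (3),

$$V_l(\theta)-V_i(\theta)=2\theta(1-\theta)\,(w_lL_l-w_iR_i),\qquad i<l\le i', \tag{6}$$

with $L$ and $R$ evaluated at $t^s$.

First let $s=0$. By Eq. (4), the lines $V_i$ and $V_{i'}$ cross at $\theta$. A skipped line between them has $L_l=1$, so it passes strictly below that crossing. Its slope is intermediate, so it is never optimal. The crossings of consecutive used lines are strictly increasing and lie in $(0,1)$. They are therefore the thresholds $\tau$. This description of $\tau$ rests on strict inequalities, so it remains valid for small $s$.

Next, $R_i$ strictly decreases with $s$. For $i>p$ this holds because $\delta_i>0$ is fixed and $t_i$ grows. For $i=p$ we have $R_p=1-t_p/2$. Likewise $L_{i'}$ strictly increases with $s$, using $L_q=1-(1-t_{q-1})/2$ for the last tier. Thus Eq. (6) with $l=i'$ has the sign of $s$. Since $V_{i'}-V_i$ is increasing, its zero lies below $\theta$ if $s>0$, and above $\theta$ if $s<0$. ∎

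### B. From balanced dice to a trap

**Lemma 3.** *Let $X_1,\dots,X_k$ be balanced dice on one ladder, and put $D^{ab}=\mathbb E\operatorname{sgn}[X_a(u)-X_b(u')]$, with $u,u'$ independent and uniform. Then the conclusion of Theorem 2 holds with $D$ in place of $M$, for every $\zeta>0$.*

*Proof.* We may assume $\zeta\le1$. Eq. (4) is homogeneous, so we may also assume $\sum_jw_j=1$. Choose $s>0$ such that $4Ks<\zeta$ and Lemma 2 holds for every die. By continuity there is $\lambda_0\in(1,2)$ such that, for $1<\lambda<\lambda_0$ and each die $t$, the fields $\lambda G(t^{\pm s})$ lie in $(-1,1)^I$ and

$$\tau_j(\lambda G(t^{s}))<t_j^{s},\qquad \tau_j(\lambda G(t^{-s}))>t_j^{-s}\qquad(p\le j<q). \tag{7}$$

Set $\epsilon_0=\lambda_0/(1+\lambda_0)$. Fix such a $\lambda$ and put $\eta=(\lambda-1)/(2\lambda)$.

*The box.* Divide the $n=S-k$ *background* alternatives into tiers of sizes $nw_j+O(1)$. Give probe $a$ the die $X_a$. Define $\Omega$ by the following intervals.

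| pair $(x,y)$ | interval for $m^{xy}$ |
|---|---|
| same tier | $[-\eta,\eta]$ |
| $x$ in a higher tier than $y$ | $[1-\eta,1+\eta]$ |
| probe $x$, and $y$ in a tier below its window | $[1-\eta,1+\eta]$ |
| probe $x$, and $y$ in a tier above its window | $[-1-\eta,-1+\eta]$ |
| probe $x$ with die $t$, and $y$ in tier $j$ of its window | $[G_j(t^{s}),G_j(t^{-s})]$ |
| two probes | $[D^{xy}-\zeta,D^{xy}+\zeta]$ |

For each probe, let $g_j^-$ and $g_j^+$ be $\lambda$ times the lower and upper ends of its interval against tier $j$. Let $\Phi_u^\pm$ be the corresponding gains (5). Since $\lambda(1-\eta)>1$, these strictly increase below the window and strictly decrease above it. For all but finitely many $u$, their unique maximizers are therefore

$$X^\pm(u)=X_{\tau(g^\pm)}(u).$$

For a background alternative in tier $j$, we set $X^\pm=Y_j$.

We now let $n\to\infty$. All estimates are uniform in $m\in\Omega$ and in $\beta\ge S^{-1/4}$.

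*Typical votes are nearly optimal.* Put $J=\Delta+\lambda m$. Its entries are at most $5$ in absolute value. Call a vote $v$ *good* if

1. $J\cdot v$ is within $n^{3/2}$ of its maximum, and
2. no relocation of a single alternative raises $J\cdot v$ by more than $n^{3/4}$.

Under $p(\cdot|\Delta,m)$, a vote fails to be good with probability at most

$$S!\,e^{-\beta(1-\epsilon)n^{3/2}}+S^2e^{-\beta(1-\epsilon)n^{3/4}}=o(1).$$

The second term is obtained by conditioning, for each alternative, on the order of all the others. At $\beta=\infty$ every best vote is good.

*Good votes nearly respect the ladder.* The *reference order* sorts the background first by tier and then by score. If $c$ is above $c'$ in this order, then $J^{cc'}\ge(\lambda-1)/2$. At most $kS$ pairs involve a probe. Compare a good vote with one that follows the reference order. By property 1, the good vote inverts $O(n^{3/2})$ background pairs.

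For any $r$, compare the $r$ lowest background alternatives in the vote with the $r$ lowest in the reference order. If each set has $e$ elements outside the other, at least $e^2$ pairs are inverted. Hence $e=O(n^{3/4})$.

For any alternative $x$, let $P_x(r)$ be the sum of $J^{xc}$ over the $r$ lowest $c$ in the reference order, with $J^{xx}=0$. Let $\pi(x)$ be the number of background alternatives below $x$ in the vote. When only $x$ moves, $J\cdot v$ equals a constant plus twice the sum of $J^{xy}$ over the $y$ below $x$. With $r$ background alternatives below $x$, this sum is $P_x(r)+O(n^{3/4})$. Property 2 gives

$$P_x(\pi(x))\ge\max_rP_x(r)-O(n^{3/4}). \tag{8}$$

*Positions.* With probability $1-o(1)$, the empirical distribution function of the scores in each tier is within $n^{-1/4}$ of the uniform one. Assume this, and assume that the vote is good.

For a background alternative $c$ in tier $j$, the function $P_c$ rises by at least $(\lambda-1)/2$ per step below the reference position of $c$. It falls at least as fast above that position. So Eq. (8) gives $\pi(c)/n=Y_j(u_c)+o(1)$, where $u_c$ is the score of $c$.

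For a probe $a$ of score $u$, and uniformly in $r\le r'$,

$$\Phi_u^-\Big(\frac{r'}n\Big)-\Phi_u^-\Big(\frac rn\Big)-o(1)\le\frac{P_a(r')-P_a(r)}n\le\Phi_u^+\Big(\frac{r'}n\Big)-\Phi_u^+\Big(\frac rn\Big)+o(1).$$

Suppose $\pi(a)/n$ exceeded $X^+(u)$ by a fixed amount. The upper bound, with $r=\lfloor nX^+(u)\rfloor$ and $r'=\pi(a)$, would give a loss of order $n$. This contradicts Eq. (8). The lower bound excludes positions a fixed amount below $X^-(u)$ in the same way.

Thus, for every alternative $x$ and almost every score $u_x$,

$$X_x^-(u_x)-o(1)\le\pi(x)/n\le X_x^+(u_x)+o(1).$$

The error may depend on $u_x$, but not on the other scores or on the vote.

*The response.* If $\pi(x)>\pi(y)$, then $x$ is above $y$. The variables $X_x^\pm(u)$ have no atoms, and the number of kinds of pairs does not depend on $n$. Dominated convergence gives, uniformly over pairs,

$$\mathbb E\operatorname{sgn}[X_x^-(u)-X_y^+(u')]-o(1)\le B^{xy}(m)\le\mathbb E\operatorname{sgn}[X_x^+(u)-X_y^-(u')]+o(1).$$

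In the first four rows of the table, both expectations equal the center of the interval.

In the fifth row they equal $G_j(\tau(g^-))$ and $G_j(\tau(g^+))$. The function $G_j$ strictly decreases in each of its two thresholds, and Eq. (7) applies to at least one of them. So the first value is strictly above $G_j(t^s)$, and the second is strictly below $G_j(t^{-s})$.

For the last row, Eq. (7) gives $X^-\ge X_{t^s}$ and $X^+\le X_{t^{-s}}$. Each $X_{t^{\pm s}}$ differs from $X_t$ on a set of measure at most $Ks$. Hence $|B^{ab}(m)-D^{ab}|\le4Ks+o(1)$.

For large $n$, every entry of $B(m)$ is therefore interior to its interval. ∎

### C. Construction of the ladder

**Lemma 4.** *For $M$ as in Theorem 2 and any integer $\ell\ge1$, there is a ladder with $k$ balanced dice such that $|D^{ab}-M^{ab}|\le1/\ell$.*

The dice will have nested windows, and a narrower window will have a lower level. By Eq. (4), tiers light enough to be skipped by the wider dice can then be used to shape a narrower one.

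*Proof.* We first choose target distributions on the real line. For $1\le i\le k$, define the zones

$$Q_i=\{2i-2<|x|<2i-1\},\qquad O_i=\{2i-1<|x|<2i\}.$$

Let $\varphi_a$ be the even probability density equal to $\kappa^a$ on $Q_1\cup\dots\cup Q_a$, to $\frac12-a\kappa^a$ on $O_a$, and to zero elsewhere. Note that $a\kappa^a\le\kappa$.

Given numbers $y_{ab}$ for $a<b$, let $\|y\|=\max|y_{ab}|$. Let $e_b$ be the continuous even function that equals $y_{ab}$ on $O_a$ for $a<b$ and vanishes for $|x|\ge2b-1$. We take it constant on $Q_1$ and affine on each half of the other $Q_i$. Put $\rho_b=\varphi_b+e_b'/2$.

In the following integral, the even–even and odd–odd terms vanish by reflection:

$$\iint\operatorname{sgn}(x-z)\rho_a(x)\rho_b(z)\,dx\,dz=\int\varphi_ae_b-\int\varphi_be_a. \tag{9}$$

For $a<b$ the right side is linear in $y$. It differs from $y_{ab}$ by at most $(4a\kappa^a+2a\kappa^b)\|y\|\le\|y\|/2$. So we can choose $y$ to make it equal to $M^{ab}$ for all $a<b$, with $\|y\|\le\kappa^k/2$. Since $|e_a'|/2\le\|y\|$, each $\rho_a$ is a probability density bounded by $1/2$, and

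$$\tfrac12\kappa^a\le\rho_a\le\tfrac32\kappa^a\quad\text{on }Q_1\cup\dots\cup Q_a. \tag{10}$$

Cut the line into cells at the multiples of $1/\ell$. We will place tiers in the cells, ordered from left to right, so that die $a$ gives each cell $C$ exactly the probability $\mu_a(C)=\int_C\rho_a$. Two dice then fall in the same cell with probability at most $1/(2\ell)$. Otherwise the cells decide the comparison. Together with Eq. (9), this gives $|D^{ab}-M^{ab}|\le1/\ell$.

Put $\gamma=\kappa^k/\ell$. We build the dice in the order $a=k,k-1,\dots,1$. Tiers created at stage $a$ have *class* $a$, and they lie in $Q_1\cup\dots\cup Q_a\cup O_a$. We maintain three properties.

(i) Every level of die $a$ satisfies $|\ln W-a\gamma|<\gamma/8$.

(ii) Die $a$ gives each class $a$ tier a probability $\delta\le\gamma/4$. In the $Q$ zones, also $\delta\ge\gamma/8$.

(iii) Every class $a$ tier has $a\gamma-\gamma/8<\ln w<a\gamma+\gamma/2$.

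At stage $a$, start at $x=0$ with threshold $t=\int_{-\infty}^0\rho_a$ and level $W=e^{a\gamma}$. We describe the construction to the right. The left side is its mirror image, with $t$ replaced by $1-t$ and with $L$ and $R$ exchanged.

There are two operations. At an *old* tier, of class $b>a$, the weight $w$ is given and we solve $wL=W$ for $\delta$. For a *new* tier, we choose $\delta$ and set $w=W/L$. In both cases we continue with threshold $t+\delta$ and level $wR$, so Eq. (4) holds. Since $1-\delta\le L\le1$, properties (i) and (ii) imply (iii). We first check that the operations are possible as long as (i) holds, and then verify (i).

*Cells in $Q_1,\dots,Q_a$.* In each such cell $C$, we first pass through the old tiers. At each of them, (i) and (iii) give $0<\ln(w/W)<k\gamma$. As long as the mass assigned in $C$ does not exceed $\mu_a(C)$, the threshold lies in $[1/4,3/4]$. We have $L=1$ at $\delta=0$, and $L\le1-\delta/2$ for $\delta\le1-t$. So $L=W/w$ has a solution with $0<\delta<2k\gamma$.

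By (ii), $C$ contains at most $8\mu_b(C)/\gamma$ tiers of class $b$. By Eq. (10), the old tiers receive a total probability of at most

$$16k\sum_{b>a}\mu_b(C)\le48k\kappa\,\frac{\kappa^a}{\ell}<\frac{\kappa^a}{4\ell}\le\frac{\mu_a(C)}2 .$$

The rest of $\mu_a(C)$ is at least $\gamma/4$. Split it into equal parts in $[\gamma/8,\gamma/4]$, and append one new tier to $C$ for each part.

*Cells in the $O$ zones.* For $i<a$, the zone $O_i$ contains no tiers yet and $\rho_a$ vanishes there, so nothing is done. The zone $O_a$ also contains no tiers yet. In its right half we create $T$ new tiers, where $T$ is a large multiple of $\ell$, with $T/\ell$ in each cell. Each receives the probability $\delta=(\frac12-a\kappa^a)/T$. The last one brings the threshold exactly to $1$ and ends the window.

*The level.* Since $L,R\ge1/2$, one tier changes $\ln W$ by at most

$$|\ln(R_j/L_j)|\le2|R_j-L_j|\le\delta_j^2\max\Big(\frac1{t_j},\frac1{1-t_{j-1}}\Big).$$

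In the $Q$ zones this is at most $4\delta_j^2\le8k\gamma\delta_j$. These zones carry a probability of at most $3\kappa/2$ on each side. Their total contribution is thus at most $12k\kappa\gamma<\gamma/16$.

In $O_a$, the $i$-th tier from the end has $1-t_{j-1}=i\delta$ and $t_j\ge1/2$. The total contribution is at most $\delta(1+\ln T)$. We take $T$ so large that this is below $\gamma/16$, which also gives (ii) in $O_a$. These bounds apply to every initial part of the construction, so (i) follows by induction, one tier at a time.

Finally, each new tier has $\ln w<a\gamma+\gamma/2$. Its weight is therefore strictly below every level of every die $b>a$. Those dice skip it, remain balanced, and keep their cell probabilities. After stage $1$, all $k$ dice are balanced on the same ladder. ∎

Theorem 2 follows from Lemma 4 with $\ell\ge2/\zeta$, and Lemma 3 with accuracy $\zeta/2$.

## V. Conclusions

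Transitive votes do not ensure that conformism produces a transitive majority. With four alternatives and $12/17<\epsilon<24/29$, a population without any collective bias can support each link of a cycle with about 71% of its votes, while every agent strictly prefers to keep her vote. For $\epsilon$ sufficiently close to $1/2$ from above, and with enough other alternatives, conformism can sustain any given tournament. These majorities persist at any fixed temperature, once $S$ is large enough, for times exponential in $N$.

Our results concern existence and stability. They do not say how likely the dynamics is to reach such a state from a random start. The margins in Theorem 2 are small, and its interval of $\epsilon$ depends on the target. We do not know whether a single value of $\epsilon$ sustains all tournaments, or whether cyclic strict equilibria exist for every $\epsilon\in(1/2,1)$.
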